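# The Price of Unknown Forecast Accuracy in Robust Dynamic Staffing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust dynamic staffing with predictions (Feng, Manshadi, Niazadeh and Neyshabouri 2025), a platform hires from shrinking worker pools while an adversary reveals narrowing intervals around the demand. The known minimax optimal algorithms must be told in advance how wide each future interval may be. We determine the worst-case price of withholding this information, in the fluid model with linear costs and intervals that always contain the demand. The price is the least achievable regret against the informed minimax cost, divided by the cost of staffing from ample supply without forecasts.

For one station and $T\ge2$ hiring days, the worst-case price is exactly $(1-\frac1{T-1})^{T-1}$, which tends to $1/e$. Budgets and costly releases do not change it. With a single pool it is multiplied by $c/(c+C)$, where $c$ and $C$ are the unit costs of understaffing and overstaffing. For $m$ stations under the egalitarian objective, with any number of pools and days, the worst-case price is the positive root of $b(b+1)\cdots(b+m-1)=m!/e$. This root is $1-\Theta(1/\log m)$, so forecasts of unknown accuracy can lose almost all their value. The lower bounds hold for randomized algorithms, and deterministic algorithms that solve at most $T$ linear programs match them.

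## 1. Introduction

In the newsvendor model (Arrow et al. 1951), a firm commits to one order before it sees demand. A staffing platform can commit gradually, and its forecasts improve while it waits. Waiting has a cost, because workers take other jobs in the meantime. How long to wait therefore depends on how quickly the forecasts will improve.

**Staffing with a known accuracy schedule.** Feng et al. (2025) give a distribution-free model of this trade-off. On day $t$ the platform sees an adversarial interval of width at most $\Delta_t$ that contains the demand. They compute the minimax cost $\Gamma^*(\Delta)$ by a linear program (LP) and attain it by emulating the LP solution online. Their algorithms do not depend on the forecasting method, but they need the whole schedule $\Delta=(\Delta_1,\dots,\Delta_T)$ before the first hire.

**Staffing without the schedule.** A platform that opens a station or replaces its forecasting model may not have this schedule. It could run the LP with the safe assumption that the intervals never narrow, but the resulting plan leaves no room to react to high demand. This raises the following question.

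> *How close can a single algorithm come to $\Gamma^*(\Delta)$ for all schedules $\Delta$ at once?*

**Our main contributions.** Normalize the widest initial interval to length one. With ample supply and no forecasts, the minimax cost is then $h=cC/(c+C)$. The *price of unknown accuracy* is the smallest worst-case excess over $\Gamma^*(\Delta)$ that one algorithm can guarantee, divided by $h$.

> **(Informal) Main Result.** Consider the fluid model with linear costs and perfectly consistent predictions, and use the egalitarian objective when there are several stations. For all $c,C>0$, the supremum of the price over all horizons and markets is given by the table below.

| | One station | $m$ stations |
|---|---|---|
| One pool | $\frac{c}{c+C}\cdot\frac1e$ | at most $\frac1e$, tight as $m\to\infty$ |
| Any number of pools | $\frac1e$ | $b_m$ |

Here $b_m$ is the positive root of $b(b+1)\cdots(b+m-1)=m!/e$. For example, $b_1=1/e$, $b_2\approx0.49$, $b_{10}\approx0.69$ and $b_{100}\approx0.81$.

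For one station we also find the exact constant at each horizon (Proposition 1 and Theorem 1). The constant for general pools is the same under costly hiring and releasing with arbitrary fees (Theorem 4).

In the examples that approach $b_m$ (Theorem 2), the informed platform pays nothing, so no finite competitive ratio against $\Gamma^*(\Delta)$ is possible. The same construction covers a schedule that is known up to an additive error $\eta$. There, running the algorithm of Feng et al. on the pessimistic schedule is worst-case optimal to first order in $\eta$ (Proposition 2).

### 1.1. Summary of our Techniques

**Quota plans.** We rewrite the LP of Feng et al. in terms of the hiring capacity that remains after each day. Any feasible plan can then serve as a list of daily quotas, and a rule that sees only past widths can spend those quotas. The problem becomes one of finding a single plan that is nearly adequate for every schedule.

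**Mixing plans.** For each day we compute a plan that preserves as much capacity as possible until that day. We average these plans with density $1/v$ over the preserved capacity $v$. With several stations, the first $b$ units of each station's uncertainty may be left uncovered. The density is then supported on $\bigcup_{k\le m}(k-1+b,k]$, and requiring total mass one gives the equation for $b_m$.

**Forced reserves.** In the multi-pool lower bounds, a known base demand forces the platform to hire most workers on day 1. It must choose which workers to hold back before it learns when they will be needed. The number that can be preserved until a deadline falls geometrically with the deadline, and this makes the mixture tight.

### 1.2. Practical & Managerial Insights

Neither heterogeneous pools nor multiple stations alone can push the price above $1/e$. Together they can push it arbitrarily close to one.

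The timing of information also matters. The lower bound $b_m$ holds even if the full schedule is disclosed on day 2, while the matching algorithm fixes its quotas on day 0. In the worst case, learning the schedule one day late is as costly as never learning it. These statements concern worst-case markets, and a given market may have a much smaller price.

Further related work is discussed in Section EC.1.

## 2. Preliminaries

**Setting & notations.** We use the fluid model of Feng et al. (2025). A *market* has $T\ge2$ hiring days, $n$ pools and $m$ stations. Pool $i$ has size $s_i$ and availability rates $1\ge\rho_{i1}\ge\dots\ge\rho_{iT}\ge0$. A *plan* is a vector $x\ge0$ of hires satisfying

$$\sum_{t\in[T]} x_{it}/\rho_{it}\le s_i\qquad(i\in[n]),$$

with $x_{it}=0$ whenever $\rho_{it}=0$. Its *tails* are $U_t=\sum_i\sum_{k\ge t}x_{ik}$, and $U_{T+1}=0$. The set of plans is convex.

Each hire is irrevocably assigned to a station, and $X_{jt}$ denotes the staffing of station $j$ after day $t$. Given demands $d_j$ and unit costs $c,C>0$, the platform pays the egalitarian cost

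$$\max_{j\in[m]}\ \big\{c\,(d_j-X_{jT})^++C\,(X_{jT}-d_j)^+\big\}.$$

The *base model* is the case $m=1$, in which we drop the index $j$. Put

$$\theta=\frac{c}{c+C},\qquad h=C\theta=c(1-\theta).$$

**Predictions and schedules.** Station $j$ has a known initial interval $[L_{j0},R_{j0}]\subset\mathbb R_+$. We scale so that the widest has length one. Before hiring on day $t$, the platform sees intervals $[L_{jt},R_{jt}]\ni d_j$. By intersecting them with earlier intervals, we may assume they are nested.

A *schedule* $\Delta$ satisfies $R_{j0}-L_{j0}\ge\Delta_{j1}\ge\dots\ge\Delta_{jT}\ge0$ for every $j$. A prediction sequence *obeys* $\Delta$ if $R_{jt}-L_{jt}\le\Delta_{jt}$ for all $j,t$.

For a possibly randomized online algorithm, let $\mathrm{cost}(\mathrm{ALG},\Delta)$ be the supremum of its expected cost over sequences obeying $\Delta$ and demands consistent with them. Define

$$\Gamma^*(\Delta)=\inf_{\mathrm{ALG}}\mathrm{cost}(\mathrm{ALG},\Delta),\qquad \mu^*(\Delta)=\Gamma^*(\Delta)/h.$$

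**Definition 1 (Price of unknown accuracy).** The *regret* of an algorithm is $\sup_\Delta[\mathrm{cost}(\mathrm{ALG},\Delta)-\Gamma^*(\Delta)]$. The *price* of a market is the infimum of the regret over all algorithms, divided by $h$.

The benchmark knows the schedule but not the demand. Since $\Gamma^*$ is nondecreasing in $\Delta$, we may take $\Delta$ to be the realized widths when proving upper bounds.

### 2.1. A Quota Formulation of the Minimax Cost

Define the convex nonincreasing functions

$$Q(\mu)=\sum_j\big(R_{j0}-(1-\theta)\mu\big)^+,\qquad F_t(\mu)=\sum_j(\Delta_{jt}-\mu)^+.$$

We say that a plan *supports* $\mu\ge0$ under $\Delta$ if

$$U_1\ge Q(\mu)\qquad\text{and}\qquad U_{t+1}\ge F_t(\mu)\quad\text{for all }t\in[T].\tag{1}$$

The *high sequence* of $\Delta$ consists of the intervals $[R_{j0}-\Delta_{jt},R_{j0}]$. The first lemma restates the single-switch argument of Feng et al.

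**Lemma 1.** *Suppose $\mathrm{cost}(\mathrm{ALG},\Delta)\le h\mu$. On the high sequence of $\Delta$, for all $j,t$,*

$$\mathbb E X_{jt}\le R_{j0}-\Delta_{jt}+\theta\mu,\qquad \mathbb E X_{jT}\ge R_{j0}-(1-\theta)\mu.\tag{2}$$

*In particular, the expected hires on this sequence form a plan that supports $\mu$.*

*Proof.* After day $t$, the adversary may collapse each interval to its left endpoint and make that point the demand. Hires are irrevocable, so this gives the first inequality. Following the high sequence to the end, with $d_j=R_{j0}$, gives the second.

Subtracting shows that station $j$ receives at least $(\Delta_{jt}-\mu)^+$ expected hires after day $t$. Summing over stations gives (1). ∎

The converse does not require advance knowledge of $\Delta$.

> **Procedure 1 (Quota rule).** The input is a plan $x$ with tails $U$. On day $t$:
>
> 1. Using the observed widths, find the least $\mu_t\ge0$ such that $U_1\ge Q(\mu_t)$ and $U_{k+1}\ge F_k(\mu_t)$ for all $k\le t$.
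> 2. Give station $j$ the target
> $$\min\{L_{jt}+\theta\mu_t,\ R_{jt}-(1-\theta)\mu_t\}.\tag{3}$$
> 3. Hire at most $x_{it}$ workers from each pool $i$ and assign them to stations below their targets. Stop when all targets are met or all of the day's quotas are spent.

**Lemma 2.** *If $x$ supports $\mu$ under the realized widths, then Procedure 1 costs at most $h\mu$.*

*Proof.* The hires are feasible because they never exceed $x$. Also $\mu_1\le\dots\le\mu_T\le\mu$. After any hire for station $j$ on day $t$, its staffing is at most $L_{jt}+\theta\mu_t\le d_j+\theta\mu$. This bounds the overstaffing cost by $h\mu$.

We next show by induction that

$$\sum_j\big(R_{jt}-(1-\theta)\mu_t-X_{jt}\big)^+\le U_{t+1}.$$

Before the hires of day $t$, the sum is at most $U_t$. For $t=1$ this follows from $Q(\mu_1)\le U_1$. For $t>1$ it follows from the induction hypothesis, because $R_{jt}-(1-\theta)\mu_t$ is nonincreasing in $t$.

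Each hire reduces the sum one for one. If the quotas are spent, the sum therefore falls by $U_t-U_{t+1}$. Otherwise all targets are met, and the sum is at most $F_t(\mu_t)\le U_{t+1}$.

At $t=T$ we obtain $X_{jT}\ge d_j-(1-\theta)\mu$, which bounds the understaffing cost by $h\mu$. ∎

Together the lemmas show that **$\mu^*(\Delta)$ is the least $\mu$ supported by some plan under $\Delta$**. This is an equivalent form of the LP characterization of Feng et al.

## 3. The Price of Unknown Accuracy in the Base Model

In this section and its deferred proofs, we write

$$N=T-1,\qquad z=1-\frac1N,\qquad \beta_T=z^N.$$

Since $\beta_2=0$, the lower bounds need proof only for $T\ge3$.

### 3.1. Warmup: A Single Pool

With one pool, the platform decides only when to hire. It can use the smallest minimax cost compatible with the widths seen so far, plus a safety margin.

> **Algorithm 1 (Greedy with margin $r$).** On day $t$, compute $g_t=\mu^*(\Delta_1,\dots,\Delta_t,0,\dots,0)$ from the observed widths. Set $\mu_t=g_t+r$, and raise each station that is below its target (3) to that target.

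The margin must be large enough to keep these hires supply feasible.

**Proposition 1.** *Among markets with one pool, one station and $T$ days, the supremum of the price is $\theta\beta_T$. In each such market, Algorithm 1 with $r=\theta\beta_T$, run on the days with positive availability, is feasible and has regret at most $h\theta\beta_T$.*

The proof is in Section EC.2.1. The factor $\theta$ arises because the loss comes from hedging too late, and the hedge above the lower endpoint is $\theta\mu$.

### 3.2. Heterogeneous Pools

With several pools, the platform may also hold back the wrong workers. This removes the factor $\theta$, but it causes no further loss.

**Theorem 1.** *Every one-station market with $T$ days has price at most $\beta_T$, and a deterministic algorithm solving $T-1$ LPs achieves this bound. For all $c,C>0$, some market with $T-1$ unit-size pools has price exactly $\beta_T$.*

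The algorithm uses the following weights.

**Lemma 3.** *For $1\ge v_1\ge\dots\ge v_N\ge0$, there is a probability vector $\pi$ such that $\sum_{k\ge t}\pi_kv_k\ge v_t-\beta_T$ for all $t\in[N]$.*

*Proof.* The case $N=1$ is immediate. Otherwise put $v_k'=\max\{v_k,\beta_T\}$, $v'_{N+1}=\beta_T$ and $\pi_k=1-v'_{k+1}/v'_k$. If $\pi_k>0$ then $v_k'=v_k$, so $\sum_{k\ge t}\pi_kv_k=v_t'-\beta_T$.

The $N$ ratios $v'_{k+1}/v'_k$ have product at least $\beta_T=z^N$. By the AM–GM inequality, $\sum_k\pi_k\le N(1-z)=1$. Add any remaining mass to $\pi_1$. ∎

#### 3.2.1. Proof of Theorem 1

**Upper bound.** The algorithm observes $D=\Delta_1$, chooses a plan, and runs Procedure 1. Write $\mu^*=\mu^*(\Delta)$. Let $S=\sum_i\rho_{i1}s_i$ be the largest total that any plan can hire. Then $S\ge Q(\mu^*)$.

If $S<Q(D)$, then $\mu^*>D$, so every $F_t(\mu^*)$ vanishes. The plan that hires everyone on day 1 supports $\mu^*$, and there is no loss.

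Now suppose $S\ge Q(D)$. For $t=2,\dots,T$, solve the LP

$$u_t=\max\{u\in[0,D]:\text{ some plan has }U_1\ge Q(D-u)\text{ and }U_t\ge u\},$$

and let $x^t$ be an optimal plan. Then $u_2\ge\dots\ge u_T\ge u_{T+1}:=0$. We claim that

$$\Delta_{t-1}-\mu^*\le u_t\qquad(2\le t\le T+1).\tag{4}$$

For $t=T+1$, this is the last constraint in (1). For $t\le T$, suppose $v=\Delta_{t-1}-\mu^*>0$. Then $\mu^*\le D-v$. A plan supporting $\mu^*$ therefore has $U_1\ge Q(D-v)$ and $U_t\ge v$, which proves (4).

Apply Lemma 3 to $u_2,\dots,u_T$, and choose the plan $\bar x=\sum_t\pi_tx^t$. By (4), its tails satisfy

$$\bar U_t\ge\sum_{k\ge t}\pi_ku_k\ge(u_t-\beta_T)^+\ge F_{t-1}(\mu^*+\beta_T)\qquad(t\ge2).$$

By convexity of $Q$ and by (4) at $t=2$,

$$\bar U_1\ge Q\Big(D-\sum_k\pi_ku_k\Big)\ge Q(D-u_2+\beta_T)\ge Q(\mu^*+\beta_T).$$

Thus $\bar x$ supports $\mu^*+\beta_T$, and Lemma 2 applies.

**Lower bound.** Take the initial interval $[N-1,N]$. For $k\in[N]$, let

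$$v_k=z^{k-1},\qquad w_k=\frac{v_k}{1-\theta+\theta v_k}\le1.$$

Pool $k$ has size one. Its availability is $1$ on day 1, $w_k$ on days $2,\dots,k+1$, and zero afterward. Schedule $\Delta^k$ has width one through day $k$ and width zero afterward.

Consider the plan that hires everyone on day 1 except for $v_k/w_k\le 1$ workers of pool $k$, and then hires $v_k$ on day $k+1$. Its total is $N-(1-\theta)(1-v_k)$, so it supports $1-v_k$ under $\Delta^k$. Hence $\mu^*(\Delta^k)\le1-v_k$.

Suppose an algorithm has regret at most $hr$. The high sequences of all these schedules agree on day 1. Let $y_i$ be the expected amount of pool $i$ left unhired after that day. Lemma 1 for $\Delta^k$, with $\mu=1-v_k+r$, gives

$$\sum_{i\ge k}w_iy_i\ge U_{k+1}\ge v_k-r.$$

For $\Delta^1$, it also gives

$$N-\sum_i(1-w_i)y_i\ge U_1\ge N-(1-\theta)r.$$

Since $1-w_i=(1-\theta)w_i(1/v_i-1)$, we obtain

$$\begin{aligned}
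r&\ge\sum_iw_iy_i\Big(\frac1{v_i}-1\Big)
=\sum_{k=2}^N\Big(\frac1{v_k}-\frac1{v_{k-1}}\Big)\sum_{i\ge k}w_iy_i\\
&\ge(N-1)(1-z)-r\,(z^{1-N}-1).
\end{aligned}$$

Because $(N-1)(1-z)=z$, this rearranges to $r\ge z^N=\beta_T$. ∎

## 4. The Price of Unknown Accuracy in Extension Models

### 4.1. Multiple Stations

For $b\in(0,1)$ and $v\in[0,m]$, define

$$E_b=\bigcup_{k=1}^m(k-1+b,\,k],\qquad \varphi_b(v)=\big|E_b\cap[0,v]\big|,\qquad I(b)=\int_{E_b}\frac{dv}v=\sum_{k=1}^m\ln\frac{k}{k-1+b}.$$

The function $I$ decreases strictly from $\infty$ to $0$. The equation $I(b)=1$ is the equation defining $b_m$.

Let $H_m$ be the $m$-th harmonic number. The $k$-th term of $I(b)$ lies between $(1-b)/k$ and $(1-b)/(kb)$, so

$$1-\frac1{H_m}\le b_m\le1-\frac1{H_m+1}.$$

**Theorem 2.** *Fix $m\ge1$ and $c,C>0$, and use the egalitarian cost.*

1. *Every $m$-station market has price at most $b_m$. Procedure 1 achieves this bound with a plan computed on day 0 from $T-1$ LPs.*
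2. *For each $r\in(0,b_m)$, there are an $m$-station market and finitely many schedules, all with $\Gamma^*(\Delta)=0$, such that every algorithm has $\mathrm{cost}(\mathrm{ALG},\Delta)>hr$ for one of them. This remains true if the schedule is disclosed at the start of day 2.*

*Proof of part 1.* **Step 1: bounding the required tails.** For $t=2,\dots,T$, let

$$u_t=\max\{u\in[0,m]:\text{ some plan has }U_1\ge Q(1-u/m)\text{ and }U_t\ge u\},$$

with optimal plan $x^t$. Set $u_t=0$ if this LP is infeasible, and set $u_{T+1}=0$. The $u_t$ are nonincreasing.

Fix a schedule, and put $\mu^*=\mu^*(\Delta)$ and $v=F_{t-1}(\mu^*)$. If $v>0$, then $t\le T$ and $v\le m(1-\mu^*)$. A plan supporting $\mu^*$ is then feasible for this LP with $u=v$. So $v\le u_t$ in every case.

Write $b=b_m$. If exactly $k$ summands of $F_{t-1}(\mu^*+b)$ are positive, their sum is at most $\min\{k(1-b),\,v-kb\}$. The first bound is at most $\varphi_b(v)$ when $k\le\lfloor v\rfloor$. The second is at most $\varphi_b(v)$ when $k>\lfloor v\rfloor$. Therefore

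$$F_{t-1}(\mu^*+b)\le\varphi_b(u_t)\qquad(2\le t\le T+1).\tag{5}$$

**Step 2: mixing.** Let $V$ have density $1/v$ on $E_b$. This is a probability density because $I(b)=1$, and $\mathbb EV=m(1-b)$.

If $V\le u_2$, select $x^t$ for the last day $t$ with $u_t\ge V$. Otherwise select the plan that hires everyone on day 1. Let $\bar x$ be the expectation of the selected plan. It does not depend on the schedule.

Whenever $V\le u_t$, the selected plan has $U_t\ge V$. Hence

$$\bar U_t\ge\mathbb E\big[V\,\mathbf 1\{V\le u_t\}\big]=\varphi_b(u_t)\qquad(t\ge2).$$

The total of the selected plan is at least $Q(1-V/m)$ in the first case and at least $Q(\mu^*)$ in the second. In both cases it is at least $Q(\mu^*+1-V/m)$. Jensen's inequality gives $\bar U_1\ge Q(\mu^*+b)$.

By (5), $\bar x$ supports $\mu^*+b$. Lemma 2 completes the proof. ∎

**The reserve market.** For the lower bound, fix an integer $N\ge1$ and numbers $K>v_1\ge\dots\ge v_N>0$. The market has $T=N+2$ days and is defined as follows.

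- Pool $k\in[N]$ has size $K$. Its availability is $1$ on day 1, $v_k/K$ on days $2,\dots,k+2$, and zero afterward.
- Pool $0$ has size $m$. It is fully available on days 1 and 2, and unavailable afterward.
- Each station has initial interval $[L,L+1]$, where $mL=(N-1)K$.

Call a schedule *regular* if $\Delta_{j1}=1$ and $\Delta_{jT}=0$ for all $j$.

**Lemma 4.** *The following hold in the reserve market.*

*(a) A regular schedule has $\Gamma^*(\Delta)=0$ if some probability vector $\pi$ satisfies $\sum_{i\ge k}\pi_iv_i\ge F_{k+1}(0)$ for all $k\in[N]$.*

*(b) Let $r\in[0,1]$. Suppose an algorithm, which may be told the schedule on day 2, has $\mathrm{cost}(\mathrm{ALG},\Delta)\le hr$ on a nonempty family of regular schedules. Then a single vector $\pi\ge0$ satisfies, for every schedule in the family,*

$$\sum_{i=1}^N\pi_i\le\frac{K+m}{K-v_1},\qquad \sum_{i\ge k}\pi_iv_i\ge F_{k+1}(r)\quad(k\in[N]).$$

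*Proof.* For (a), hire $(1-\pi_i)K$ workers from pool $i\ge1$ on day 1 and $\pi_iv_i$ on day $i+2$. Hire all of pool 0 on day 2. Then $U_1\ge(N-1)K+m=Q(0)$ and $U_2\ge m=F_1(0)$. The remaining inequalities of (1) hold by assumption.

For (b), the high sequences agree on day 1. Let $\pi_i$ be the expected fraction of pool $i$ left after that day. Lemma 1 gives

$$(N-1)K\le Q(r)\le U_1\le m+NK-(K-v_1)\sum_i\pi_i$$

and $F_{k+1}(r)\le U_{k+2}\le\sum_{i\ge k}\pi_iv_i$. ∎

*Proof of Theorem 2, part 2.* Since $I(r)>1$, we can choose $\lambda\in(0,1)$ with $\lambda I(r)>1$. Put $v_k=m\lambda^{k-1}$, and choose $N$ with $v_{N+1}\le r$.

In the reserve market, define the regular schedule $\Delta^k$, for $k\in[N]$, by

$$\Delta^k_{jt}=\min\{1,(v_k-j+1)^+\}\quad(2\le t\le k+1),\qquad \Delta^k_{jt}=0\quad(t\ge k+2).$$

On days $2,\dots,k+1$ these widths sum to $v_k$. Lemma 4(a), with all mass on pool $k$, gives $\Gamma^*(\Delta^k)=0$. Under $\Delta^k$ we also have $F_{k+1}(r)=\varphi_r(v_k)$.

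Suppose an algorithm costs at most $hr$ on every $\Delta^k$, and take $\pi$ from Lemma 4(b). With the convention $1/v_0=0$, and using $\varphi_r(v_{N+1})=0$, we get

$$\begin{aligned}
\frac{K+m}{K-v_1}\ge\sum_i\pi_i
&=\sum_{k=1}^N\Big(\frac1{v_k}-\frac1{v_{k-1}}\Big)\sum_{i\ge k}\pi_iv_i\\
&\ge\sum_{k=1}^N\frac{\varphi_r(v_k)-\varphi_r(v_{k+1})}{v_k}\ \ge\ \lambda I(r).
\end{aligned}$$

The last step uses $1/v_k\ge\lambda/v$ for $v\in[v_{k+1},v_k]$. For large $K$, this contradicts $\lambda I(r)>1$. ∎

The price cannot approach one with a single pool. The next theorem is proved in Section EC.2.2.

**Theorem 3.** *Under the egalitarian cost, every one-pool market has price at most $1/e$, for any number of stations. For all $c,C>0$, the supremum over such markets, with $m$ and $T$ unrestricted, is $1/e$.*

### 4.2. Approximately Known Schedules

Suppose the platform is given a schedule $\bar\Delta$ and is promised that $\bar\Delta_{jt}-\eta\le\Delta_{jt}\le\bar\Delta_{jt}$ for all $j,t$. Regret is now taken only over these schedules.

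**Proposition 2.** *A minimax optimal algorithm for $\bar\Delta$ has regret at most $h\eta$. Conversely, let $\eta=1/N$ for an integer $N\ge2$, and let $0\le r<\eta(1-\eta)$. For some one-station market and some $\bar\Delta$, every algorithm has regret greater than $hr$.*

*Proof.* A plan supporting $\mu$ under $\Delta$ supports $\mu+\eta$ under $\bar\Delta$. Hence $\Gamma^*(\bar\Delta)\le\Gamma^*(\Delta)+h\eta$, which proves the first claim.

For the second, use the reserve market with $m=1$ and $v_k=v/k$, where $v=\eta\big(\binom N2+1\big)$. Let $\bar\Delta$ be regular, with $\bar\Delta_{k+1}=\eta(N+1-k)$ for $k\in[N]$. Obtain $\Delta^k$ by subtracting $\eta$ on each of the days $2,\dots,N+1$ except day $k+1$. The widths remain nonincreasing, and $\sum_{i=1}^N\Delta^k_{i+1}=v$.

The numbers $(\Delta^k_{i+1}-\Delta^k_{i+2})/v_i$, for $i\in[N]$, therefore form a probability vector. Lemma 4(a) gives $\Gamma^*(\Delta^k)=0$.

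If the regret is at most $hr$, Lemma 4(b) gives $\sum_{i\ge k}\pi_iv_i\ge\bar\Delta_{k+1}-r$ for every $k$. Summing over $k$ yields

$$v\,\frac{K+1}{K-v}\ge v\sum_i\pi_i\ge v+N\big(\eta(1-\eta)-r\big).$$

This fails for large $K$. ∎

### 4.3. Costly Hiring and Releasing

Return to one station. In the costly releasing model of Feng et al., a *profile* specifies both hires and releases. It is feasible if three conditions hold:

- The hires form a plan.
- Total wages and release fees stay within a budget.
- In each pool, cumulative releases never exceed cumulative hires.

The staffing cost is charged on the profile's *level*, which is total hires minus total releases. We allow arbitrary nonnegative unit wages and fees that depend on both pool and day. Fees may be infinite.

**Theorem 4.** *For one station and $T$ days with costly hiring and releasing, the maximum price is $\beta_T$. A deterministic algorithm solving at most $T$ polynomial-size LPs achieves this bound.*

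The proof, in Section EC.2.3, replaces each plan $x^t$ of Theorem 1 by a pair of profiles that diverge on day $t$.

## 5. Conclusion & Future Directions

The assumption of a known accuracy schedule cannot be removed from robust dynamic staffing without loss. With consistent predictions and linear costs, the worst-case loss is a $1/e$ fraction of the no-forecast cost for one station. It is a $b_m$ fraction for $m$ stations under the egalitarian objective.

**Future research.** We have not determined the price under the utilitarian objective. Our multi-pool examples use a growing number of pools and a base demand that is large relative to its uncertainty. The exact price for a fixed number $n\ge2$ of pools remains open, as does the price when every initial interval starts at zero.

## EC.1. Further Related Work

*Staffing with refining intervals.* The model, the single-switch adversary and the LP for a known schedule are due to Feng et al. (2025). Algorithm 1 adapts their greedy rule by letting its cost target change over time.

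Chen et al. (2025) obtain closed-form optimal guarantees against hindsight for multi-period ordering with refining intervals. Their framework takes the admissible refinements as an input. For one station and fixed quotas, condition (1) is closely related to their future-imposed conditions. To our knowledge, regret against the informed minimax cost has not been bounded before in this model.

*Unknown prediction quality.* Learning-augmented algorithms usually face an unknown prediction error and are compared with the hindsight optimum (e.g., Lykouris and Vassilvitskii 2021). Here every prediction is valid and its width is visible, and only the future widths are unknown. Chassein and Goerigk (2018) study static robust problems whose uncertainty set has unknown size.

*Logarithmic hedging.* The density $1/v$ is a classical device. It gives the $1/e$ minimax regret in pricing (Bergemann and Schlag 2008), and related weights appear in one-way trading (El-Yaniv et al. 2001) and online booking (Ball and Queyranne 2009). The constant $(1-1/N)^N$ also occurs in the additive prophet inequality of Hill and Kertz (1983). Lemma 3 is a form of this device, and we claim no novelty for it. Our contribution is the reduction of staffing to such a mixture, its multi-station form, and the matching examples.

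## EC.2. Missing Proofs

We first record two facts about one-pool markets. Days with zero availability may be deleted, since this leaves $\mu^*$ unchanged. If no day remains, there is nothing to decide.

First, put $a_0=1/\rho_1$ and $a_t=1/\rho_{t+1}-1/\rho_t\ge0$ for $t\ge1$. A hiring sequence is supply feasible exactly when

$$\sum_{t\ge0}a_tU_{t+1}\le s.\tag{6}$$

Second, the values $g_t$ in Algorithm 1 are nondecreasing, and $g_T=\mu^*(\Delta)\ge\max_j\Delta_{jT}$. The last target of station $j$ is therefore $R_{jT}-(1-\theta)\mu_T$. No target exceeds $d_j+\theta\mu_T$. Hence the algorithm costs at most $h(\mu^*(\Delta)+r)$ if its hires are feasible.

For the upper bounds, it thus suffices to run Algorithm 1 without a supply constraint and verify (6).

### EC.2.1. Proof of Proposition 1

**Upper bound.** If the algorithm never hires, (6) is trivial. Otherwise let $\tau$ be its last hiring day. Then

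$$U_1=X_\tau\le R_\tau-(1-\theta)\mu_\tau.$$

For $1\le t<\tau$ we have $X_t<X_\tau\le R_t-(1-\theta)\mu_t$. Since the target on day $t$ was met, $X_t\ge L_t+\theta\mu_t$. Hence

$$U_1\le R_0-(1-\theta)\mu_\tau,\qquad U_{t+1}\le\Delta_t-\theta\mu_t-(1-\theta)\mu_\tau\quad(1\le t<\tau).\tag{7}$$

Define, for $0\le k<\tau$,

$$W=(1-\theta)a_0+\sum_{t=1}^{\tau-1}a_t,\qquad P_k=\frac{(1-\theta)a_0+\sum_{t=1}^ka_t}{W},\qquad \zeta=\frac{a_0R_0+\sum_{t=1}^{\tau-1}a_t\Delta_t-s}{W}.$$

Applying (6) to a plan that attains $g_k$ gives

$$s\ge a_0\big(R_0-(1-\theta)g_k\big)+\sum_{t=1}^{\min\{k,\tau-1\}}a_t(\Delta_t-g_k).$$

Since $\Delta_t\le1$, it follows that

$$\zeta\le g_\tau,\qquad P_k(1-g_k)\le1-\zeta\quad(1\le k<\tau).\tag{8}$$

Combining (7) with $\mu_t=g_t+r$ and $\zeta\le g_\tau$, the algorithm's hires satisfy

$$\frac{\sum_ta_tU_{t+1}-s}{W}\le\theta G-r,\qquad\text{where } G=\sum_{t=1}^{\tau-1}(P_t-P_{t-1})(\zeta-g_t).$$

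It remains to show that $G\le\beta_T$. If $\tau=1$ or $\zeta\le0$, then $G\le0$. If $\zeta>1$, then (8) and $0<P_t\le1$ give $g_t\ge\zeta$, so again $G\le0$.

Otherwise put $y=1-\zeta\in[0,1)$ and $v_t=\max\{1-g_t,y\}$ for $1\le t<\tau$. These values are nonincreasing and lie in $[y,1]$. They satisfy $\zeta-g_t\le v_t-y$, and $P_tv_t\le y$ by (8).

Pad them with zeros to length $N$, and take $\pi$ from Lemma 3. Let $\omega_1=P_1$ and $\omega_t=P_t-P_{t-1}$ for $1<t<\tau$. These weights sum to one, so

$$G\le\sum_{t<\tau}\omega_tv_t-y\le\beta_T+\sum_{k<\tau}\pi_kv_kP_k-y\le\beta_T.$$

**Lower bound.** Take the interval $[0,1]$ and a pool of size $s>1$. Let $\rho_1=1$ and $\rho_{k+1}=v_k/s$ for $k\in[N]$, where $v_k=z^{k-1}$. Let $\Delta^k$ have width one through day $k$ and zero afterward.

The plan that hires one worker on day 1 and $v_k(1-1/s)$ on day $k+1$ shows that $\mu^*(\Delta^k)\le1-v_k+1/s$.

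Suppose the regret is at most $hr$, and put $r'=r+1/s$. Let $X_k$ now denote expected staffing on the high sequence of $\Delta^N$. Through day $k$, this sequence agrees with the high sequence of $\Delta^k$. Thus (2) gives

$$X_k\le\theta(1-v_k+r')\quad(k\in[N]),\qquad X_{N+1}\ge1-(1-\theta)(1-v_N+r').$$

Supply feasibility gives

$$X_{N+1}\le X_N+v_N\Big(1-\sum_{k<N}\frac{X_{k+1}-X_k}{v_k}\Big)=v_N+\sum_{k=1}^N\omega_kX_k,$$

where now $\omega_k=v_N(1/v_k-1/v_{k-1})$ and $1/v_0=0$. These weights are nonnegative and sum to one. Substituting the bounds on $X_k$ yields

$$r'\ge\theta\Big(\sum_k\omega_kv_k-v_N\Big)=\theta v_N(N-1)(1-z)=\theta\beta_T.$$

Let $s\to\infty$. ∎

### EC.2.2. Proof of Theorem 3

**Upper bound.** Run Algorithm 1 with $r=1/e$. From day $t$ onward, no target of station $j$ exceeds $R_{jt}-(1-\theta)\mu_t$, and its target on day $t$ is met. Therefore

$$U_1\le Q(g_1+r),\qquad U_{t+1}\le F_t(g_t+r).$$

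By (6), it suffices to find a plan whose tails are at least these bounds.

Let $\xi$ have density $1/(1-\xi)$ on $[0,1-r]$. This density has mass one, and $\mathbb E\xi=r$. Let $k$ be the last day with $g_k\le\max\{\xi,g_1\}$, and select a plan attaining $g_k$. Its total is at least $Q(g_1+\xi)$. Whenever $\xi\ge g_t$, its tail after day $t$ is at least $F_t(\xi)$.

By Jensen's inequality, the expected plan has total at least $Q(g_1+r)$. For its other tails, note that for $g\in[0,1-r]$ and $\delta\le1$,

$$\mathbb E\big[(\delta-\xi)\mathbf 1\{\xi\ge g\}\big]=(1-r-g)-(1-\delta)\Pr[\xi\ge g]\ge\delta-g-r.$$

Hence $\mathbb E[(\delta-\xi)^+\mathbf 1\{\xi\ge g\}]\ge(\delta-g-r)^+$. This inequality is trivial for $g>1-r$. Taking $g=g_t$ and summing over $\delta=\Delta_{jt}$ shows that the expected tail after day $t$ is at least $F_t(g_t+r)$.

**Lower bound.** Fix $N\ge2$. Put $z=1-1/N$, $v_k=z^{k-1}$ and $\alpha_k=1/v_k-1/v_{k-1}$, with $1/v_0=0$. Let $M$ be a large integer. All $o(1)$ terms refer to $M\to\infty$.

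There are $T=N+1$ days and $N$ groups of stations. Group $k$ has $M^{N-k}$ stations, each with initial interval $[0,1]$. The pool has size $s=M^N$, with $\rho_1=1$ and $\rho_{k+1}=1/(\alpha_kM^k)$. These rates are decreasing when $M$ is large.

Under schedule $\Delta^k$, group $i$ has width one through day $\min\{i,k\}$ and zero afterward. For $\mu\in[0,1]$, the following hires meet (1) under $\Delta^k$:

- On day 1, hire one worker per station.
- On day $t+1$, for $1\le t<k$, hire $(1-\mu)M^{N-t}$ workers.
- On day $k+1$, hire $(1-\mu)\sum_{i\ge k}M^{N-i}$ workers.

They use a fraction $(1-\mu)/v_k+o(1)$ of the pool. Hence $\mu^*(\Delta^k)\le1-v_k+o(1)$.

Suppose an algorithm has regret at most $hr$. Run it on the high sequence of $\Delta^N$, and fix $k<N$. Through day $k$ this sequence agrees with that of $\Delta^k$. By (2), the expected average staffing of group $k$ after day $k$ is at most

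$$\theta(1-v_k+r)+o(1).$$

Through day $k+1$ the sequence agrees with that of $\Delta^{k+1}$. At most $s\rho_{k+2}=o(M^{N-k})$ workers can be hired after that day. By (2) again, the expected average staffing of group $k$ after day $k+1$ is at least

$$1-(1-\theta)(1-v_{k+1}+r)-o(1).$$

Since $v_k\ge v_{k+1}$, the expected number of hires on day $k+1$ is at least $M^{N-k}(v_{k+1}-r-o(1))$. Supply feasibility now requires

$$1+o(1)\ge\sum_{k=1}^{N-1}\alpha_k(v_{k+1}-r)=2z^2-rz^{2-N}.$$

Thus $r\ge z^{N-2}(2z^2-1)-o(1)$. Letting $M\to\infty$ and then $N\to\infty$ gives $1/e$. ∎

### EC.2.3. Proof of Theorem 4

Zero wages and infinite fees recover the base model, so Theorem 1 gives the lower bound. For the upper bound, note that the feasible profiles form a polytope containing zero. Let $\Delta$ be the realized widths, $D=\Delta_1$ and $\mu^*=\Gamma^*(\Delta)/h$.

Suppose the largest feasible level $\Lambda$ is below $L_1+\theta D$. Implementing it costs at most $c(R_1-\Lambda)$, and every algorithm pays at least this when $d=R_1$. We may therefore assume $\Lambda\ge L_1+\theta D$.

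**Step 1: forks.** A *$t$-fork* is a pair of feasible profiles that agree before day $t$. Put $\lambda(u)=L_1+\theta(D-u)$.

For $t=2,\dots,T$, let $u_t$ be the largest $u\in[0,D]$ for which some $t$-fork has levels $\lambda(u)$ and $\lambda(u)+u$. This is an LP, and $u=0$ is feasible. Also $u_2\ge\dots\ge u_T\ge u_{T+1}:=0$.

**Step 2: inequality (4) still holds.** Take any algorithm with $\mathrm{cost}(\mathrm{ALG},\Delta)\le h\mu$, and suppose $v=\Delta_{t-1}-\mu>0$. Show it the intervals $[R_1-\Delta_k,R_1]$ for $k<t$. Then reveal the demand to be one endpoint or the other.

The two expected profiles form a $t$-fork. Since $\mu\le D-v$, their levels satisfy

$$A^+\ge R_1-(1-\theta)\mu\ge\lambda(v)+v,\qquad A^-\le R_1-\Delta_{t-1}+\theta\mu.$$

In particular, $A^+-A^-\ge v$. This is impossible for $t=T+1$, since the two profiles then coincide. So let $t\le T$.

If $A^->\lambda(v)$, we lower the fork. Choose $\delta_i$ between zero and the net staffing from pool $i$ in the low profile, with $\sum_i\delta_i=A^--\lambda(v)$. Then make two changes.

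- In the low profile, cancel the last $\delta_i$ hires from pool $i$. Let $\delta_i'\le\delta_i$ be the amount cancelled before day $t$.
- In the high profile, cancel those same $\delta_i'$ hires. Also cancel its first $\delta_i'$ releases from pool $i$ on days $t$ and later, or all of them if there are fewer.

In both profiles, cumulative releases still do not exceed cumulative hires. Neither uses more supply or budget than before, and they still agree before day $t$. The low level becomes $\lambda(v)$, and the high level falls by no more than the low level does.

In either case we now have a $t$-fork with $A^-\le\lambda(v)$ and $A^+\ge\lambda(v)+v$. Convex combinations of its two profiles attain the levels $\lambda(v)$ and $\lambda(v)+v$ exactly. Hence $v\le u_t$, and letting $\mu\downarrow\mu^*$ proves (4).

**Step 3: mixing.** Take $\pi$ from Lemma 3 for $u_2,\dots,u_T$, and put $U_t=\sum_{k\ge t}\pi_ku_k$. Run the $\pi$-weighted average of the optimal forks. On day $t$, replace the $t$-fork by a convex combination of its two profiles. Every such execution is feasible and online.

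The final level is the sum of $A_1=L_1+\theta(D-U_2)$ and one increment in $[0,\pi_tu_t]$ for each day $t\ge2$. That increment is chosen freely on day $t$. Let $A_t$ be the sum through day $t$, and put

$$\mu_t=\max_{k\le t}(\Delta_k-U_{k+1})\ge0.$$

On day $t$, raise $A_{t-1}$ toward $L_t+\theta\mu_t$ as far as the increment allows. These targets are nondecreasing and the first equals $A_1$, so $A_T\le d+\theta\mu_T$.

We also have $R_t-(1-\theta)\mu_t-A_t\le U_{t+1}$ for every $t$. This holds with equality at $t=1$. For later $t$, it follows by induction if the full increment is used. If the target is met instead, it follows from $\Delta_t-\mu_t\le U_{t+1}$.

Taking $t=T$ gives $A_T\ge d-(1-\theta)\mu_T$, so the cost is at most $h\mu_T$. Finally, Lemma 3 and (4) give $\mu_T\le\mu^*+\beta_T$. ∎
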